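\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{vignette}{Vignette}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\aBP}{\alpha_{\mathrm{BP}}}
\newcommand{\aWS}{\alpha_{\mathrm{WS}}}
\newcommand{\agr}{\alpha_{\mathrm{gr}}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\WS}{\mathrm{WS}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}

\title{Optimal Approximation Factors for Interactive Maximization\\ of BP and Weakly Submodular Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
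\maketitle

\begin{abstract}
An interactive optimizer builds sets one item at a time and sees only the noisy marginal gain of each item it commits to. For kernelized gains, Narang et al.\ proved $\sqrt{T}$ regret against the classical greedy approximation factors of two classes: (1) sums of a submodular and a supermodular function (BP), and (2) weakly submodular functions. We determine the optimal factor for both classes and all values of their parameters. It is strictly larger than the earlier factor except in boundary cases. Our algorithm keeps the $\sqrt{T}$ rate at every fixed factor below the optimal one and has $T^{2/3}$ regret at the optimal factor itself. At any larger factor, every algorithm has linear regret, even with a kernel of constant rank, no noise and unlimited computation. The algorithm needs neither separate feedback for the two BP terms nor the final size of any set. Its offline version is a deterministic greedy rule whose every prefix is a $(1-c/e)$-approximation for submodular functions of curvature $c$.
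\end{abstract}

\section{Introduction}

A recommender that serves returning users makes decisions that it cannot undo, and the value of each decision depends on the earlier ones. \citet{chen} modeled this as a kernelized bandit problem in which every user has an unknown submodular utility and receives one item per visit. \citet{narang} extended the model to utilities with complementary items. They treated BP functions $h=f+g$, with submodular curvature $\kappa_f$ and supermodular curvature $\kappa^g$, and weakly submodular (WS) functions, with submodularity ratio $\gamma$ and generalized curvature $\zeta$.

Performance in this model is measured by $\alpha$-regret, the amount by which the final sets fall short of an $\alpha$ fraction of the optimal sets of the same sizes. The main theorem of \citet{narang} bounds it after $T$ rounds by $O(\sqrt{T}(B\sqrt{\lambda\deff}+\deff))$. Here $B$ is a norm bound, $\lambda$ a regularizer and $\deff$ the effective dimension. The factors for the two classes are
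\begin{equation}\label{eq:old}
\frac{1-e^{-(1-\kappa^g)\kappa_f}}{\kappa_f}
\qquad\text{and}\qquad
\frac{1-e^{-\gamma\zeta}}{\zeta},
\end{equation}
the offline greedy guarantees of \citet{bai} and \citet{bian}. When the optimal value grows linearly in $T$, any increase in $\alpha$ outweighs the entire regret term. We therefore ask for the largest $\alpha$ that admits sublinear regret.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Class & \citet{narang}, Theorem 1 & This paper (optimal)\\
\midrule
Submodular, curvature $1/2$ & 0.787 & 0.816\\
BP, $\kappa_f=1/2$, $\kappa^g=1/4$ & 0.625 & 0.706\\
BP, $\kappa_f=1/2$, $\kappa^g=1/2$ & 0.442 & 0.500\\
BP, $\kappa_f=1$, $\kappa^g=1/2$ & 0.393 & 0.433\\
WS, $\gamma=0.9$, $\zeta=1/2$ & 0.725 & 0.747\\
\bottomrule
\end{tabular}
\caption{Factors with sublinear regret when only the total gain of the chosen item is observed.}
\label{tab:main}
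\end{table}

\subsection{Contributions}

We show that the answer is
\begin{align}
\aBP&=\max_{0\le\tau\le1}\ \min\Big\{1-\kappa_fe^{-\tau},\ (1-\kappa^g)\big(1-\kappa_fe^{-\tau}+\kappa_f(1-\tau)\big)\Big\},\label{eq:aBP}\\
\aWS&=(1-\zeta)\gamma+\zeta(1-e^{-\gamma}).\label{eq:aWS}
\end{align}
The first exceeds its counterpart in \eqref{eq:old} unless $\kappa_f=0$ or $(\kappa_f,\kappa^g)=(1,0)$. The second does so whenever $0<\zeta<1$. Table~\ref{tab:main} gives examples. We write $\alpha^*$ for whichever of the two applies.

Our first result is an algorithm with $(1-\delta)\alpha^*$-regret $\tO(\sqrt{T/\delta}\,(B\sqrt{\lambda\deff}+\deff))$ for any chosen $\delta\in(0,1]$ (Theorem~\ref{thm:main}). Tuning $\delta$ gives $\alpha^*$-regret of order $T^{2/3}$. The algorithm ranks an item by its current gain and by the largest gain it has had so far. It uses bounds on the class parameters, but not the number of visits of any user.

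Our second result is a matching impossibility theorem. For every $\delta\in(0,1]$ there are instances of constant dimension on which every algorithm has $(\alpha^*+\delta)$-regret at least $\delta T/2$ (Theorem~\ref{thm:lower}).

We also show that part of the BP improvement needs no new algorithm and no knowledge of the curvatures. The ordinary upper confidence bound rule beats \eqref{eq:old} whenever both curvatures are positive. It attains $\aBP$ with $\sqrt T$ regret when $\kappa_f=1$ or $\kappa_f\le\kappa^g$ (Proposition~\ref{prop:ucb}).

\subsection{Background and Other Related Work}

We know of no earlier improvement on \eqref{eq:old} in this feedback model. Theorem~2 of \citet{narang} states the factor $\min\{1-\kappa_f/e,\,1-\kappa^g\}$ under three further assumptions: separate feedback for $f$ and $g$, a known modular lower bound on $f$, and known visit counts. If $\kappa^g=0$ or $\kappa_f\le\kappa^g$, this factor equals $\aBP$, and we reach it without those assumptions. In all other cases our Theorem~\ref{thm:lower} shows that it cannot be reached from the total gain alone.

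Offline, greedy attains $(1-e^{-c})/c$ for submodular functions of curvature $c$ \citep{conforti}. \citet{svw} obtained the optimal $1-c/e$, up to an arbitrarily small loss, by splitting off a modular term, and \citet{li} notes a deterministic version based on local search. The distorted greedy methods of \citet{feldman}, \citet{harshaw} and \citet{liu} weight the parts of such a split by a schedule that depends on the final cardinality. Our score is a lower envelope of weighted gains of this kind, which removes the schedule. Our analysis charges a common price for each item, as in analyses of greedy rules for value minus cost \citep{feige,jin}.

The closest recent work is by \citet{pedramfar}. They find the optimal offline factor under a matroid constraint for functions with weak diminishing returns and bounded total curvature, which form a subclass of WS. Their randomized local search also takes its modular term from singleton values, and the expression \eqref{eq:aWS} occurs as one case of their coefficient. Local search removes items and needs the cardinality, so it cannot be run in the present model. Appendix~\ref{app:compare} shows that our rule attains their coefficient under a cardinality constraint, and that $\aBP$ is strictly larger than what their result gives for BP functions when $0<\kappa^g<\kappa_f$.

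\citet{neagu} extend the bound of \citet{bian} to batch greedy selection. \citet{bienkowski} construct orderings whose worst prefix beats $1-1/e$, using access to optimal solutions, which an interactive optimizer lacks.

\section{Problem Formulation}

We use the monolithic feedback model of \citet{narang}. There are $m$ unknown functions $h_1,\dots,h_m$ on a finite ground set $V$. Each is monotone non-decreasing and normalized (MNN), meaning also $h_q(\emptyset)=0$. Write $h(A|S)=h(A\cup S)-h(S)$. The optimizer keeps a set $S_q$ for each $q\in[m]$, initially empty. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item An index $u_t\in[m]$ arrives with a context $\phi_{u_t}$ that identifies it. Arrivals may depend on the past.
\item The optimizer picks $v_t\in V\setminus S_{u_t}$.
\item It observes $y_t=h_{u_t}(v_t|S_{u_t})+\epsilon_t$, and $v_t$ joins $S_{u_t}$ permanently.
\end{enumerate}
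The optimizer knows $T$. It does not know the number $T_q\le|V|$ of arrivals of $q$.

\begin{definition}
For $\kappa_f\in[0,1]$ and $\kappa^g\in[0,1)$, the class $\BP(\kappa_f,\kappa^g)$ consists of the sums $f+g$ of an MNN submodular $f$ and an MNN supermodular $g$ such that, for all $v$,
\[
f(v|V\setminus\{v\})\ge(1-\kappa_f)f(v),\qquad g(v)\ge(1-\kappa^g)\,g(v|V\setminus\{v\}).
\]
For $\gamma\in(0,1]$ and $\zeta\in[0,1]$, the class $\WS(\gamma,\zeta)$ consists of the MNN functions $h$ such that, for all $A$, all $S\subseteq S'$ and all $v\notin S'$,
\[
\sum_{o\in A\setminus S}h(o|S)\ge\gamma\,h(A|S),\qquad h(v|S')\ge(1-\zeta)\,h(v|S).
\]
\end{definition}

The parameters are thus bounds on the curvatures and on the ratio. Different $h_q$ may lie in different classes. The next example shows why past gains are useful.

\begin{vignette}[Two movies]\normalfont
A user has a submodular utility of curvature $1/2$, and two movies currently have gain $0.6$. The first had gain $1$ on an earlier visit, so its gain can never fall below $0.5$. The second has always had gain $0.6$, which could still fall to $0.3$. The first therefore overlaps with future recommendations by at most $0.1$, and the second by up to $0.3$. Greedy selection regards them as tied.
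\end{vignette}

\section{Offline Algorithm Robustness}\label{sec:offline}

In this section we fix one function $h$. A rule selects distinct items $v_1,v_2,\dots$, and $S_j=\{v_1,\dots,v_j\}$. For a given $k\le|V|$, let $S^*$ maximize $h$ over sets of size $k$. Neither rule below depends on $k$. The proofs are in Appendix~\ref{app:offline}.

\subsection{Greedy Selection Robustness}

Let $\psi(\tau)=\int_0^\tau e^{-\kappa_fs}\,ds$, and define
\begin{equation}\label{eq:agr}
\agr=\max_{0\le\tau\le1}\min\Big\{\psi(\tau)+(1-\tau)(1-\kappa_f),\ (1-\kappa^g)\big(\psi(\tau)+1-\tau\big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:greedy}
Let $h\in\BP(\kappa_f,\kappa^g)$, and suppose that $h(v_j|S_{j-1})\ge\max_vh(v|S_{j-1})-r_j$ for all $j\in[k]$. Then $h(S_k)\ge\agr\,h(S^*)-\sum_{j\le k}r_j$.
\end{lemma}

The earlier BP factor in \eqref{eq:old} is $\psi(1-\kappa^g)$. The improvement uses the fact that the gain of an item $v$ never drops below $(1-\kappa_f)f(v)+g(v)$. The special case $\agr=1-\kappa^g$ for $\kappa_f\le\kappa^g$, with $r_j=0$, also follows from the total curvature bound of \citet{svw}.

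\subsection{Peak-Aware Greedy Robustness}

The new rule has two parameters $(c,\tau)$. For $\WS(\gamma,\zeta)$ take $(c,\tau)=(\zeta,\gamma)$. For $\BP(\kappa_f,\kappa^g)$ take $c=\kappa_f$ and let $\tau$ attain the maximum in \eqref{eq:aBP}. The first entry of that minimum is non-decreasing in $\tau$ and the second is non-increasing. So we may take $\tau=0$ if $\kappa_f\le\kappa^g$, and otherwise the unique $\tau\in(0,1]$ at which the entries are equal. Put
\[
\theta=1-c,\qquad \bar\theta=\theta+ce^{-\tau},\qquad \eta=ce^{-\tau}/\bar\theta\in[0,1].
\]
An item with current gain $a\ge0$ and peak gain $M\ge a$ receives the score
\begin{equation}\label{eq:score}
\rho(M,a)=\inf_{0<z\le1}z^{-\eta}\big(za+(1-z)\theta M\big)
=\begin{cases}
a,& a\le\bar\theta M,\\[2pt]
\bar\theta M\Big(\dfrac{a-\theta M}{ce^{-\tau}M}\Big)^{\eta},& a>\bar\theta M.
\end{cases}
\end{equation}
The closed form is verified in Appendix~\ref{app:peak}. The score is homogeneous of degree one, non-decreasing in both arguments, and at most $a$. It discounts items whose gain is still close to its peak.

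To allow for estimation error, suppose that at step $j$ each $v\notin S_{j-1}$ comes with a lower estimate $a_j(v)$ and a width $w_j(v)$ such that
\begin{equation}\label{eq:interval}
0\le a_j(v)\le h(v|S_{j-1})\le a_j(v)+w_j(v).
\end{equation}
Let $M_j(v)=\max_{i\le j}a_i(v)$. Given weights $C_j\ge C>0$, the \textbf{peak-aware greedy} rule selects
\begin{equation}\label{eq:rule}
v_j\in\argmax_{v\notin S_{j-1}}\ \rho\big(M_j(v),a_j(v)\big)+C_j\,w_j(v)^2 .
\end{equation}

\begin{lemma}\label{lem:peak}
Let $h$ belong to a BP or WS class with factor $\alpha^*$. Under \eqref{eq:interval} and \eqref{eq:rule}, for every $k$ and every $\delta\in(0,1]$,
\[
h(S_k)\ge(1-\delta)\,\alpha^*h(S^*)-\sum_{j\le k}C_j\,w_j(v_j)^2-\frac{k}{\delta C}.
\]
If all widths are zero, then $h(S_k)\ge\alpha^*h(S^*)$.
\end{lemma}

For a submodular function of curvature at most $c$, the last statement gives a single ordering whose every prefix is a $(1-c/e)$-approximation. It takes as many value queries as ordinary greedy. We have not found this offline statement in earlier work.

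\section{No-Regret Single Feedback}

We return to the interactive problem. Let $S_q$ be the final set for $h_q$, and let $S_q^*$ be an optimal set of size $T_q$. For a vector of factors $\alpha=(\alpha_q)$, the regret is
\[
\Reg_\alpha(T)=\sum_{q=1}^m\big[\alpha_q\,h_q(S_q^*)-h_q(S_q)\big].
\]
We write $\alpha^*$ for the vector of factors \eqref{eq:aBP} or \eqref{eq:aWS} of the classes of the $h_q$. Let $\Delta(\phi_q,S,v)=h_q(v|S)$, and let $x_t$ be the triple at which $\Delta$ is observed in round $t$. We make the smoothness and noise assumptions of \citet{narang}, with the scales normalized.

\begin{assumption}\label{ass}
The function $\Delta$ has norm at most $B$ in the reproducing kernel Hilbert space of a known kernel $\kk$ with $\kk(x,x)\le1$. Given the past and $x_t$, the noise $\epsilon_t$ is centered and $1$-sub-Gaussian.
\end{assumption}

In particular, all gains lie in $[0,B]$.

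\subsection{Peak-LCB Algorithm}

Fix $\lambda\ge1$. Let $K_t$ be the kernel matrix of $x_1,\dots,x_t$, and put $\kk_t(x)=(\kk(x_s,x))_{s<t}$ and $\mathcal I_t=\log\det(I+K_t/\lambda)$. We use the kernel ridge quantities
\begin{align*}
\mu_t(x)&=\kk_t(x)^\top(K_{t-1}+\lambda I)^{-1}(y_s)_{s<t},\\
\sigma_t(x)^2&=\lambda^{-1}\big[\kk(x,x)-\kk_t(x)^\top(K_{t-1}+\lambda I)^{-1}\kk_t(x)\big],\\
\beta_t&=\sqrt\lambda\,B+\sqrt{\mathcal I_{t-1}+2\log T}.
\end{align*}
Write $[\,\cdot\,]_0^B$ for clipping to $[0,B]$.

\begin{algorithm}[h]
\caption{Peak-LCB}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\delta\in(0,1]$ and, for each $q$, the score $\rho_q$ of the class of $h_q$.
\STATE Set $S_q\gets\emptyset$ and $M^q(v)\gets0$ for all $q,v$. Set $\Gamma_1\gets B^2$.
\FOR{$t=1,\dots,T$}
\STATE Observe $q=u_t$ and set $C_t\gets\sqrt{T/(\delta\Gamma_t)}$.
\FOR{$v\in V\setminus S_q$, with $x=(\phi_q,S_q,v)$}
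\STATE $a_t(v)\gets[\mu_t(x)-\beta_t\sigma_t(x)]_0^B$ and $w_t(v)\gets[\mu_t(x)+\beta_t\sigma_t(x)]_0^B-a_t(v)$.
\STATE $M^q(v)\gets\max\{M^q(v),a_t(v)\}$.
\ENDFOR
\STATE Play $v_t\in\argmax_{v\notin S_q}\ \rho_q(M^q(v),a_t(v))+C_t\,w_t(v)^2$ and observe $y_t$.
\STATE Add $v_t$ to $S_q$ and set $\Gamma_{t+1}\gets\Gamma_t+w_t(v_t)^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} scores items with lower confidence bounds (LCBs). The reason is that a peak refers to a set that the optimizer will never visit again, so an overestimated peak might never be corrected. Exploration comes from the squared width, which refers only to the current set. Its weight follows the self-confident tuning of \citet{auer}.

\subsection{Theoretical guarantee}

The effective dimension is $\deff=\operatorname{Tr}\big(K_T(K_T+\lambda I)^{-1}\big)$. Let $d\ge\max\{1,\deff\}$ and $D=B\sqrt{\lambda d}+d$. The notation $\tO$ hides absolute constants and powers of $\log T$.

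\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let each $h_q$ belong to a given BP or WS class. With probability at least $1-1/T$, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(a)] For any input $\delta\in(0,1]$,
\[
\Reg_{(1-\delta)\alpha^*}(T)\le3\sqrt{T\,(B^2+8\beta_T^2\mathcal I_T)/\delta}=\tO\Big(\sqrt{T/\delta}\,\big(B\sqrt{\lambda d}+d\big)\Big).
\]
\item[(b)] If $d$ is known in advance and $\delta=\min\{1,(D^2/(B^2T))^{1/3}\}$, then
\[
\Reg_{\alpha^*}(T)\le\tO\big(B^{1/3}D^{2/3}T^{2/3}\big).
\]
\end{enumerate}
\end{theorem}

Neither bound depends on $m$ or $|V|$. Since the regret never exceeds $BT$, taking expectations adds at most $B$.

\begin{proof}
We use the following confidence bound (\citealp[Theorem~3.11]{abbasi}; see also \citealp{durand}). Under Assumption~\ref{ass}, with probability at least $1-1/T$,
\begin{equation}\label{eq:conf}
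|\Delta(x)-\mu_t(x)|\le\beta_t\sigma_t(x)\qquad\text{for all $t\ge1$ and all $x$.}
\end{equation}
On this event, the rounds in which $q$ arrives satisfy \eqref{eq:interval} and \eqref{eq:rule} for $h_q$, with weights at least $C_T$. Abbreviate $w_t=w_t(v_t)$. Lemma~\ref{lem:peak} is deterministic, so we may apply it with $k=T_q$ and sum over $q$:
\[
\Reg_{(1-\delta)\alpha^*}(T)\le\sum_{t=1}^TC_tw_t^2+\frac{T}{\delta C_T}
=\sqrt{T/\delta}\,\Big(\sum_{t=1}^T\frac{w_t^2}{\sqrt{\Gamma_t}}+\sqrt{\Gamma_T}\Big).
\]
Let $\Sigma_t=\sum_{s\le t}w_s^2$. As $w_t\le B$, we have $\Sigma_t\le\Gamma_t$, and so $w_t^2/\sqrt{\Gamma_t}\le2(\sqrt{\Sigma_t}-\sqrt{\Sigma_{t-1}})$. The regret is therefore at most $3\sqrt{T\Gamma_T/\delta}$.

The Schur determinant formula gives $\sum_t\log(1+\sigma_t(x_t)^2)=\mathcal I_T$. Since $\sigma_t^2\le1$, and $z\le2\log(1+z)$ on $[0,1]$,
\begin{equation}\label{eq:widths}
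\sum_{t=1}^Tw_t^2\le\sum_{t=1}^T\big(2\beta_t\sigma_t(x_t)\big)^2\le8\beta_T^2\mathcal I_T .
\end{equation}
Every eigenvalue $z$ of $K_T/\lambda$ is at most $T$ and satisfies $\log(1+z)\le\frac z{1+z}(1+\log(1+z))$. Hence $\mathcal I_T\le\deff(1+\log(1+T))$ and $B^2+8\beta_T^2\mathcal I_T=\tO(D^2)$. This proves (a).

For (b), combine (a) with $\Reg_{\alpha^*}(T)\le\Reg_{(1-\delta)\alpha^*}(T)+\delta BT$. If $\delta=1$, use $\Reg_{\alpha^*}(T)\le BT$ instead.
\end{proof}

When no bounds on the curvatures are available, Lemma~\ref{lem:greedy} still applies.

\begin{proposition}\label{prop:ucb}
Let Assumption~\ref{ass} hold and let every $h_q$ be BP. The rule that plays the available item with the largest $\mu_t+\beta_t\sigma_t$ has $\Reg_{\agr}(T)\le\tO(D\sqrt T)$ with probability at least $1-1/T$.
\end{proposition}

\begin{proof}
On the event \eqref{eq:conf}, the hypothesis of Lemma~\ref{lem:greedy} holds with slack $2\beta_t\sigma_t(x_t)$ in round $t$. By \eqref{eq:widths} and the Cauchy--Schwarz inequality, the slacks sum to at most $\sqrt{8T\beta_T^2\mathcal I_T}$.
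\end{proof}

This rule is the MNN-UCB algorithm of \citet{narang} without Nystr\"om sketching. Their analysis of the sketched version bounds the same greedy slacks, so Lemma~\ref{lem:greedy} can replace their Lemma~1 there as well.

\section{Limits of Single Feedback}\label{sec:lower}

The factors in Theorem~\ref{thm:main} cannot be increased.

\begin{theorem}\label{thm:lower}
Fix a BP or WS class with factor $\alpha^*$, and fix $\delta\in(0,1]$. There are constants $d$, $B$ and $T_0$ such that, for every $T\ge T_0$, some ground set and some kernel of rank at most $d$ have the following property. For every randomized algorithm there is a function $h$ in the class, satisfying Assumption~\ref{ass} with $m=1$, on which
\[
\mathbb E\big[\Reg_{\alpha^*+\delta}(T)\big]\ge\delta T/2 .
\]
This holds even if, before each choice, the algorithm is shown the exact current gain of every available item.
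\end{theorem}

The proof is in Appendix~\ref{app:lower}. It hides the optimal set among many blocks that look alike until a noticeable part of the right one has been selected. This device comes from value oracle lower bounds \citep{nw,svw,bai,harshaw,pedramfar}. Because choices are irrevocable, a constant number of blocks suffices here, which keeps the rank constant. The BP instance hides two nested sets: a large group of items that carry supermodular value, and a block within that group whose items are complementary.

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:lower} identify the largest factor that admits sublinear regret for BP and WS objectives under monolithic feedback. The lower bound allows unlimited computation and a known set size, while the algorithm runs in polynomial time and does not use set sizes. Neither resource therefore affects the optimal factor.

\paragraph{Limitations and Future Work.}
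At exactly $\alpha^*$ our general rate is $T^{2/3}$, and we do not know whether $\sqrt T$ is possible there for all parameters. Algorithm~\ref{alg} needs bounds on the class parameters, which MNN-UCB does not. We analyzed exact kernel regression only, although any sketch that satisfies analogues of \eqref{eq:conf} and \eqref{eq:widths} could be substituted. We have not studied separate feedback, and we report no experiments.

\appendix

\section{Proofs from Section~\ref{sec:offline}}\label{app:offline}

\subsection{An Accounting Lemma for Both Classes}

\paragraph{Notation.}
Write $O=S^*$, so that $|O|=k$. Let $\nu=1$ for BP and $\nu=\gamma$ for WS. Recall that $\theta=1-c$, with $c=\kappa_f$ or $c=\zeta$. For any sequence $v_1,\dots,v_k$ of distinct items, put
\[
\Delta_j=h(v_j|S_{j-1}),\qquad M_j^*=\max_{i\le j}h(v_j|S_{i-1}),\qquad \ell(o)=\min_{A\not\ni o}h(o|A).
\]
The value of $O$ that remains after step $j$ is measured by
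\[
R_j=h(O|S_j)\quad\text{(WS)},\qquad R_j=f(O|S_j)+\sum_{o\in O\setminus S_j}g(o)\quad\text{(BP)}.
\]

\begin{lemma}\label{lem:residual}
In both classes,
\[
\sum_{o\in O\setminus S_j}h(o|S_j)\ge\nu R_j,
\qquad
R_{j-1}-R_j\le\begin{cases}\Delta_j,&v_j\in O,\\ \Delta_j-\theta M_j^*,&v_j\notin O.\end{cases}
\]
\end{lemma}

\begin{proof}
For WS, the first inequality is the definition of $\gamma$. For BP, it follows from submodularity of $f$ and from $g(o|S_j)\ge g(o)$.

For the second, note that every set function $F$ satisfies
\[
F(O|S_{j-1})-F(O|S_j)=F(v_j|S_{j-1})-F(v_j|O\cup S_{j-1}),
\]
and that the last term vanishes if $v_j\in O$. For WS take $F=h$. If $v_j\notin O$, then $h(v_j|O\cup S_{j-1})\ge\theta M_j^*$ by the definition of $\zeta$. For BP take $F=f$. If $v_j\in O$, then $R_{j-1}-R_j=f(v_j|S_{j-1})+g(v_j)\le\Delta_j$. If $v_j\notin O$, then for every $i\le j$,
\[
\Delta_j-(R_{j-1}-R_j)=g(v_j|S_{j-1})+f(v_j|O\cup S_{j-1})\ge g(v_j|S_{i-1})+\theta f(v_j)\ge\theta\,h(v_j|S_{i-1}).\qedhere
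\]
\end{proof}

In the next lemma, $b_j$ is the gain of step $j$ plus its slack, and $P$ is a price per item. Before step $J(\xi)$, each step earns a surplus $b_j-P$ of at least $\xi$ times the value it can remove from $O$. The function $X_o$ records the gain that $o$ has left at step $J(\xi)$. An optimal item that has already been selected is treated as having gain $P$.

\begin{lemma}\label{lem:account}
Let $0\le\Lambda\le\tau\le\nu$, let $P,\omega\ge0$, and let $b_j\ge\max\{\Delta_j,P\}$ for $j\in[k]$. Let $J:[0,\Lambda]\to[k]$ be non-increasing, and let $X_o:[0,\Lambda]\to\mathbb R$ be integrable for each $o\in O$. Suppose that
\begin{enumerate}
\item[(i)] $\xi(\Delta_j-\theta M_j^*)\le b_j-P$ whenever $j<J(\xi)$;
\item[(ii)] $X_o(\xi)\ge h(o|S_{J(\xi)-1})-\omega$ if $o\notin S_{J(\xi)-1}$, and $X_o(\xi)\ge P$ otherwise;
\item[(iii)] $\int_0^\Lambda X_o(\xi)\,d\xi+(1-\tau)\max\{P,X_o(0)\}\le P$ for all $o\in O$.
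\end{enumerate}
Then
\begin{equation}\label{eq:account}
\sum_{j=1}^kb_j+k\omega\ge\Lambda R_0+(1-\tau/\nu)\sum_{o\in O}\ell(o).
\end{equation}
\end{lemma}

\begin{proof}
Let $s=1-\tau/\nu$, so that $\Lambda\le\Lambda/\nu\le1-s$. Put $d_j=b_j-P$ if $v_j\in O$, and $d_j=\Delta_j-\theta M_j^*$ otherwise. Fix $\xi$ and let $N=|O\cap S_{J(\xi)-1}|$. By (ii), Lemma~\ref{lem:residual} and $\nu\le1$,
\begin{equation}\label{eq:level}
\frac1\nu\Big(\sum_{o\in O}X_o(\xi)+k\omega\Big)\ge R_{J(\xi)-1}+NP\ge R_0-\sum_{j<J(\xi)}d_j .
\end{equation}
The set $\{\xi:j<J(\xi)\}$ is empty or an interval starting at $0$. Call its length $\xi_j$. If $v_j\notin O$, then (i) and $b_j\ge P$ give $\xi_jd_j\le b_j-P$. If $v_j\in O$, then $\xi_j\le\Lambda$ gives $\xi_jd_j\le(1-s)(b_j-P)$. Integrating \eqref{eq:level} over $[0,\Lambda]$ therefore yields
\[
\frac1\nu\sum_{o\in O}\int_0^\Lambda X_o+(1-s)k\omega\ge\Lambda R_0-\sum_{j=1}^k(b_j-P)+s\sum_{j:\,v_j\in O}(b_j-P).
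\]
Since $1-\tau=(1-\nu)+\nu s$, condition (iii) implies $\frac1\nu\int_0^\Lambda X_o\le P-s\max\{P,X_o(0)\}$. After substituting this bound, the terms $kP$ cancel and we obtain
\[
\sum_{j=1}^kb_j+(1-s)k\omega\ge\Lambda R_0+s\Big[\sum_{o\in O}\max\{P,X_o(0)\}+\sum_{j:\,v_j\in O}(b_j-P)\Big].
\]
A selected item $o=v_j$ contributes at least $b_j\ge\ell(o)$ to the bracket. An item $o\notin S_k$ contributes at least $X_o(0)\ge\ell(o)-\omega$, by (ii). This proves \eqref{eq:account}.
\end{proof}

For WS with $\tau=\gamma$, the right side of \eqref{eq:account} equals $\Lambda h(O)$. For BP we have $R_0=f(O)+\sum_og(o)$ and $\ell(o)\ge\theta f(o)+g(o)$. Moreover $\sum_of(o)\ge f(O)$, and $\sum_og(o)\ge(1-\kappa^g)\sum_og(o|V\setminus\{o\})\ge(1-\kappa^g)g(O)$. So for BP the right side of \eqref{eq:account} is at least
\begin{equation}\label{eq:bpvalue}
\min\big\{\Lambda+(1-\tau)\theta,\ (1-\kappa^g)(\Lambda+1-\tau)\big\}\,h(O).
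\end{equation}

\subsection{Approximate Greedy on BP Functions}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Fix $\tau\in[0,1]$. We apply Lemma~\ref{lem:account} with $\Lambda=\psi(\tau)$, $\omega=0$, $b_j=\Delta_j+r_j$ and $P=\min_jb_j$. On $[0,\Lambda]$ we have $1-c\xi\ge e^{-c\tau}>0$. Let $J(\xi)$ be the first $j$ with $(1-c\xi)b_j\le P$, and let $X_o(\xi)=P/(1-c\xi)$.

If $j<J(\xi)$, then $b_j-P\ge\xi c\Delta_j\ge\xi(\Delta_j-\theta M_j^*)$, because $M_j^*\ge\Delta_j$. This is (i). Condition (ii) holds because every gain at step $J(\xi)$ is at most $b_{J(\xi)}\le X_o(\xi)$, and $X_o\ge P$. Finally $X_o(0)=P$, and the substitution $\xi=\psi(s)$ gives $\int_0^\Lambda X_o=\tau P$, so (iii) holds. The claim follows from \eqref{eq:account} and \eqref{eq:bpvalue} by optimizing over $\tau$.
\end{proof}

\subsection{Approximate Peak-Aware Greedy}\label{app:peak}

Throughout this subsection,
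\[
\Lambda=\theta\tau+c(1-e^{-\tau})\le\tau .
\]
If $c>0$, then $1-\Lambda\ge ce^{-\tau}=\eta\bar\theta\ge\eta/e>0$. Since $(e/\eta)^\eta\le e$ on $(0,1]$, it follows that
\begin{equation}\label{eq:e}
(1-\xi)^{\eta}\ge1/e\qquad(0\le\xi\le\Lambda).
\end{equation}
If $c=0$, then $\eta=0$ and we read $(1-\xi)^\eta$ as $1$.

We first verify the closed form in \eqref{eq:score}. The case $M=0$ is trivial, so scale to $\bar\theta M=1$. Then
\begin{equation}\label{eq:scaled}
\theta M=1-\eta,\qquad M=1-\eta+\eta e^\tau,\qquad \Lambda M=(1-\eta)\tau+\eta(e^\tau-1).
\end{equation}
We use the inequality $1-\eta+\eta z\ge z^\eta$ for $z>0$. If $a\le1$, then $za+(1-z)(1-\eta)\ge a(1-\eta+\eta z)\ge az^\eta$, with equality at $z=1$. If $1<a\le M$, then $a=A(s):=1-\eta+\eta e^s$ for some $s\in(0,\tau]$. In that case $za+(1-z)(1-\eta)=1-\eta+\eta ze^s\ge(ze^s)^\eta$, with equality at $z=e^{-s}$. Thus
\begin{equation}\label{eq:param}
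\rho(M,a)=a\quad(0\le a\le1),\qquad\rho(M,A(s))=e^{\eta s}\quad(0\le s\le\tau),
\end{equation}
which is \eqref{eq:score}.

The next lemma supplies condition (iii). It is the step that depends on the choice of the exponent $\eta$.

\begin{lemma}\label{lem:calib}
Let $P\ge0$, and let $X:[0,\Lambda]\to[0,\infty)$ be a step function with maximum $M$. If $(1-\xi)^\eta\rho(M,X(\xi))\le P$ for all $\xi\in[0,\Lambda]$, then
\[
\int_0^\Lambda X(\xi)\,d\xi+(1-\tau)\max\{P,X(0)\}\le P.
\]
\end{lemma}

\begin{proof}
If $M\le P$, the claim follows from $\Lambda\le\tau$. This covers $M=0$, and also $c=0$, where $\rho(M,M)=M$. So assume $c>0$ and $M>0$. Then $P>0$, and we may scale $X$ and $P$ so that $\bar\theta M=1$.

Extend $X$ to $[0,1]$ by setting $X=M$ on $(\Lambda,1]$. The hypothesis remains true there, because $X$ already equals $M$ at some smaller point. By monotonicity of $\rho$, we have $X(\xi)<a$ whenever $(1-\xi)^\eta\rho(M,a)>P$. Hence
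\[
\Lambda M-\int_0^\Lambda X=\int_0^1(M-X)=\int_0^M\big|\{\xi:X(\xi)<a\}\big|\,da
\ \ge\ \Phi:=\int_0^M\Big(1-\big(P/\rho(M,a)\big)^{1/\eta}\Big)_+da .
\]
It suffices to prove
\begin{equation}\label{eq:goal}
\Phi+P-\Lambda M\ge(1-\tau)\max\{P,X(0)\}.
\end{equation}
We use \eqref{eq:scaled}, \eqref{eq:param} and the hypothesis at $\xi=0$, which says $\rho(M,X(0))\le P$.

\emph{Case 1: $P\le1$.} Here $X(0)\le P$. Put $E=\int_P^1(P/a)^{1/\eta}\,da$. Substituting $a=A(s)$ on $[1,M]$ gives $\Phi=M-P-E-\eta\tau P^{1/\eta}$. As $M-\Lambda M=1-\tau+\eta\tau$,
\[
\Phi+P-\Lambda M-(1-\tau)P=(1-\tau)(1-P)+\tau\eta(1-P^{1/\eta})-E.
\]
This is non-negative, because $E\le1-P$ and also $E\le\int_P^1(P/a)^{1/\eta}\,da/a=\eta(1-P^{1/\eta})$.

\emph{Case 2: $P=e^{\eta s}$ with $0\le s\le\tau$.} Here $\max\{P,X(0)\}\le A(s)$, and
\[
\Phi=\int_s^\tau(1-e^{s-s'})\,\eta e^{s'}\,ds'=\eta\big(e^\tau-(1+\tau-s)e^s\big).
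\]
Therefore
\[
\Phi+P-\Lambda M-(1-\tau)A(s)=e^{\eta s}-1+2\eta-\eta(2-s)e^s\ge\eta\big(s+2-(2-s)e^s\big).
\]
The last bracket vanishes at $s=0$ and has derivative $1-(1-s)e^s\ge0$, so it is non-negative.

\emph{Case 3: $P>e^{\eta\tau}$.} Here $\Phi=0$ and $X(0)\le M$. The function $P\mapsto P-(1-\tau)\max\{P,M\}$ is non-decreasing. By the last display with $s=\tau$, it is at least $\Lambda M$ at $P=e^{\eta\tau}$. So \eqref{eq:goal} holds here too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Let $Q_j$ be the maximum value in \eqref{eq:rule}, and put
\[
r_j=C_jw_j(v_j)^2,\qquad b_j=\Delta_j+r_j,\qquad P=\min_{j\le k}Q_j .
\]
Since $\rho(M,a)\le a$, we have $b_j\ge Q_j\ge P$. For $\xi\in[0,\Lambda]$, let $J(\xi)$ be the first $j$ with $(1-\xi)^\eta Q_j\le P$. This is well defined and non-increasing. Let $X_o(\xi)=a_{J(\xi)}(o)$ if $o\notin S_{J(\xi)-1}$, and $X_o(\xi)=P$ otherwise. We check the conditions of Lemma~\ref{lem:account}.

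\emph{Condition (i).} Let $j<J(\xi)$. Take $z=1-\xi$ in \eqref{eq:score}, or let $z\to0$ if $\xi=1$. Since $a_j(v_j)\le\Delta_j$ and $M_j(v_j)\le M_j^*$,
\[
P<(1-\xi)^\eta Q_j\le(1-\xi)a_j(v_j)+\xi\theta M_j(v_j)+r_j\le b_j-\xi(\Delta_j-\theta M_j^*).
\]

\emph{Condition (ii).} Let $\omega$ be the largest width $w_{J(\xi)}(o)$ over all $\xi$ and all $o\in O\setminus S_{J(\xi)-1}$. Then (ii) follows from \eqref{eq:interval}. By \eqref{eq:rule} and \eqref{eq:e}, each of these widths satisfies $Cw_{J(\xi)}(o)^2\le Q_{J(\xi)}\le eP$. Hence
\begin{equation}\label{eq:omega}
\omega\le2\sqrt{P/C}\le\delta P+\frac1{\delta C}.
\end{equation}

\emph{Condition (iii).} Fix $o$, and let the step function $X_o$ attain its maximum $M$ at $\xi_0$. By Lemma~\ref{lem:calib} it is enough to show
\begin{equation}\label{eq:hyp}
(1-\xi)^\eta\rho(M,X_o(\xi))\le P\qquad(0\le\xi\le\Lambda).
\end{equation}
This is clear wherever $X_o(\xi)\le P$. So suppose $X_o(\xi)>P$. Then also $M>P$, and $o$ is still available at both steps $J(\xi)$ and $J(\xi_0)$. If $\xi\le\xi_0$, then $J(\xi)\ge J(\xi_0)$, so the recorded peak satisfies $M_{J(\xi)}(o)\ge a_{J(\xi_0)}(o)=M$. Consequently
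\[
\rho(M,X_o(\xi))\le\rho\big(M_{J(\xi)}(o),a_{J(\xi)}(o)\big)\le Q_{J(\xi)},
\]
and \eqref{eq:hyp} follows from the definition of $J$. If $\xi>\xi_0$, the left side of \eqref{eq:hyp} is at most its value at $\xi_0$, which we have just bounded.

\emph{Conclusion.} For WS, $\Lambda=\aWS$. For BP, $\Lambda+(1-\tau)\theta=1-ce^{-\tau}$ and $\Lambda+1-\tau=1-ce^{-\tau}+c(1-\tau)$, so the minimum in \eqref{eq:bpvalue} is $\aBP$. Let $H=\sum_jb_j=h(S_k)+\sum_jr_j$. Lemma~\ref{lem:account} gives $H+k\omega\ge\alpha^*h(O)$. If all widths vanish, this reads $h(S_k)\ge\alpha^*h(O)$. In general, \eqref{eq:omega} and $kP\le H$ give $(1+\delta)H+k/(\delta C)\ge\alpha^*h(O)$. Dividing by $1+\delta$ completes the proof.
\end{proof}

\subsection{Remarks on the Approximation Factors}\label{app:compare}

\paragraph{Comparison with \citet{narang}.}
By convexity, $e^{-cs}\le\theta+ce^{-s}$. Integrating gives
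\[
\int_0^\tau e^{-cs}\,ds\le\theta\tau+c(1-e^{-\tau}),
\]
with strict inequality when $0<c<1$ and $\tau>0$. This is the comparison with \eqref{eq:old} for WS, and for BP with $\kappa^g=0$. It also shows $\agr\le\aBP$, because both factors are maxima of the minimum in \eqref{eq:bpvalue}, with the two sides above in the role of $\Lambda$. Equality holds if $\kappa_f=1$, and if $\kappa_f\le\kappa^g$, where $\tau=0$ is optimal.

Now let $\kappa_f,\kappa^g>0$ and take $\tau=1-\kappa^g$ in \eqref{eq:agr}, so that $\psi(\tau)$ is the earlier factor. The first entry is at least $\psi(\tau)$ and is strictly increasing in $\tau$. The second equals $\psi(\tau)+\kappa^g(\tau-\psi(\tau))>\psi(\tau)$. A slightly larger $\tau$ therefore shows $\agr>\psi(1-\kappa^g)$.

If $0<\kappa^g<\kappa_f$, the maximizer in \eqref{eq:aBP} lies in $(0,1)$, and both entries are strictly monotone. Hence $\aBP<\min\{1-\kappa_f/e,1-\kappa^g\}$ in this range.

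\paragraph{Comparison with \citet{pedramfar}.}
Their class requires $h(v|S')\le h(v|S)/\gamma$ for $S\subseteq S'$, and $h(v|A)\ge\theta h(v|A')$ for all $A,A'$ not containing $v$. One may assume $\gamma\ge\theta$, and their coefficient is then
\begin{equation}\label{eq:PA}
\max_{0\le s\le1}\ \big\{\theta\gamma s+c(1-e^{-\gamma s})+(1-s)\theta\big\}.
\end{equation}
Such functions lie in $\WS(\gamma,c)$ and satisfy $\sum_{o\in O}\ell(o)\ge\theta h(O)$. Our verification of (i)--(iii) is valid for every $\tau\le\nu$. Running \eqref{eq:rule} with exact gains and $\tau=\gamma s$ therefore attains \eqref{eq:PA} at every cardinality, by \eqref{eq:account}.

A BP function with $0<\kappa^g<\kappa_f$ lies in their class with $\gamma=1-\kappa^g$ and $c=\kappa_f$. At $\tau=\gamma s<1$, the two entries of \eqref{eq:aBP} exceed the expression in \eqref{eq:PA} by
\[
\theta(1-\gamma)s\ge0\qquad\text{and}\qquad(1-s)(\gamma-\theta)+c(1-\gamma)(\tau-1+e^{-\tau})>0 .
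\]
Increasing $\tau$ slightly shows that $\aBP$ is strictly larger than \eqref{eq:PA}.

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

We prove Theorem~\ref{thm:lower} for algorithms that see all current gains exactly. Such algorithms can simulate noisy feedback. Let $G=1$ for WS and $G=1/(1-\kappa^g)$ for BP. Fix an integer $n\ge20G/\delta$. For BP with $\kappa_f>\kappa^g$, require also $n\ge2/\tau$, where $\tau$ is the maximizer in \eqref{eq:aBP}. Let $T\ge T_0=2n$.

\subsection{Reduction to a Finite Family}

We will construct $d\le n^4$ functions in the class, with $d$ independent of $T$ and all gains in $[0,G]$. On a uniformly random member of this family, every deterministic algorithm will have expected regret at least $\delta T/2$. By averaging, every randomized algorithm then has this regret on some member.

Such a family satisfies Assumption~\ref{ass}. Let $\Delta^{(1)},\dots,\Delta^{(d)}$ be its gain functions, and put
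\[
\Psi(x)=\frac{1}{G\sqrt d}\big(\Delta^{(i)}(x)\big)_{i\le d},\qquad \kk(x,x')=\langle\Psi(x),\Psi(x')\rangle .
\]
This kernel has rank at most $d$ and $\kk(x,x)\le1$, and each $\Delta^{(i)}$ has norm at most $B=G\sqrt d$. The kernel is the same for all members.

\begin{lemma}\label{lem:hide}
Let $V_1,\dots,V_{n^2}$ be disjoint subsets of $V$, and let $L\le T$. Suppose that set functions $F_0,\dots,F_{n^2}$ satisfy $F_i(A)=F_0(A)$ whenever $|A|\le L$ and $|A\cap V_i|\le T/n$. Fix a deterministic algorithm. For all but a $2/n$ fraction of the $i\in[n^2]$, its observations and choices in the first $L$ rounds are the same on $F_i$ as on $F_0$.
\end{lemma}

\begin{proof}
Let $S_0\subset\dots\subset S_L$ be the sets built on $F_0$. Fewer than $2n$ indices have $|S_L\cap V_i|>T/(2n)$. For any other $i$, each set $S_j\cup\{v\}$ with $j<L$ contains at most $T/(2n)+1\le T/n$ items of $V_i$. So $F_i$ and $F_0$ have the same gains at $S_0,\dots,S_{L-1}$, and the two runs agree by induction.
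\end{proof}

Each function below is $T$ times a continuous, piecewise smooth function of item counts divided by $T$. The gain of an item is thus the average of a right partial derivative over a segment of length $1/T$. Bounds on these derivatives, and inequalities between them at ordered points, carry over to gains.

\subsection{Hard WS Functions}

Split $V$ into $n^2$ blocks of size $T$, and let $O$ be a uniformly random block. For a set $S$, put
\[
x=\frac{|S\cap O|}T,\qquad y=\frac{|S\setminus O|}T,\qquad x'=(x-1/n)_+,\qquad y'=y+\min\{x,1/n\}.
\]
With $\theta=1-\zeta$, define $h(S)=T\,H(x,y)$, where
\[
H=\theta(\gamma y'+x')+\zeta\big(1-e^{-\gamma y'}(1-x')\big).
\]
The right partial derivatives are
\[
\partial_yH=\gamma\big[\theta+\zeta e^{-\gamma y'}(1-x')\big],\qquad
\partial_xH=\big[\theta+\zeta e^{-\gamma y'}\big]\cdot\begin{cases}\gamma,&x<1/n,\\1,&x\ge1/n.\end{cases}
\]
Both brackets lie in $[\theta,1]$ and are non-increasing in $x$ and $y$. So the gains lie in $[0,1]$, and $\theta h(v|S)\le h(v|S')\le h(v|S)/\gamma$ whenever $S\subseteq S'\not\ni v$. Summing the second inequality along a chain gives the submodularity ratio condition. Hence $h\in\WS(\gamma,\zeta)$.

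When $x\le1/n$, the value $h(S)$ depends only on $|S|$, and it equals $\aWS T$ at $|S|=T$. Lemma~\ref{lem:hide} with $L=T$ shows that the algorithm's expected value is at most $(\aWS+2/n)T$. On the other hand, $h(O)\ge(1-1/n)T$. The expected $(\aWS+\delta)$-regret is therefore at least $(\delta-4/n)T\ge\delta T/2$.

\subsection{Hard BP Functions}

If $\kappa_f\le\kappa^g$, use the family above with $\zeta=0$ and $\gamma=1-\kappa^g=\aBP$. Its members are $\gamma|S|+(1-\gamma)(|S\cap O|-T/n)_+$. They are supermodular with gains in $[\gamma,1]$, so they belong to the class with $f=0$, and the same bound applies.

Now let $c=\kappa_f>\kappa^g$, $\theta=1-c$ and $p=e^{-\tau}$. The two entries of \eqref{eq:aBP} are equal at $\tau$. So $W=1-p+pG\ge1$ satisfies
\begin{equation}\label{eq:W}
\aBP W=(1-p)(1-cp)+p\big(1-cp+c(1-\tau)\big)=1-c\tau e^{-\tau}.
\end{equation}

\paragraph{Construction.}
Split $V$ into $n^2$ groups, each made of $n^2$ blocks of size $T$. Choose a group $Z$ and then a block $O\subseteq Z$ uniformly at random. For a set $S$, put $x=|S\cap O|/T$, $y=|S\setminus Z|/T$ and $z=|S\cap Z|/T$. Define
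\begin{gather*}
\bar y=\min\{y,\tau-1/n\},\qquad\bar z=\min\{z,1/n\},\qquad z'=\min\{z-\bar z,1\},\\
\varphi(y,z)=1-e^{-\bar y-\bar z}-p\bar z+z'\big(e^{-\bar y-1/n}-p\big).
\end{gather*}
Let $h=f+g$, where
\[
f(S)=T\big[\theta y+\theta(1-p)z+c\,\varphi(y,z)\big],\qquad
g(S)=T\big[pz+p(G-1)(x-1/n)_+\big].
\]

\paragraph{Membership in the class.}
The right partial derivatives of $\varphi$ are
\[
\partial_y\varphi=e^{-\bar y-\bar z}(1-z')\,\mathbf 1\{y<\tau-1/n\},\qquad
\partial_z\varphi=\big(e^{-\bar y-\bar z}-p\big)\,\mathbf 1\{z<1+1/n\}.
\]
Since $\bar y+\bar z\le\tau$, they lie in $[0,1]$ and $[0,1-p]$ respectively, and both are non-increasing in $y$ and $z$. So $f$ is MNN and submodular. Its gains lie in $[\theta,1]$ outside $Z$ and in $[\theta(1-p),1-p]$ on $Z$, which gives the condition on $\kappa_f$. The function $g$ is MNN and supermodular. Its gains are zero outside $Z$ and lie in $[p,pG]$ on $Z$, which gives the condition on $\kappa^g$. All gains of $h$ lie in $[0,G]$.

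\paragraph{The optimal value.}
On the segment $y=0$, $0\le z\le1$, we have $\partial_z\varphi\ge1-p-1/n$. Hence $f(O)\ge(1-p-1/n)T$. Also $g(O)\ge pG(1-1/n)T$. Together these give $h(O)\ge(W-2G/n)T$.

\paragraph{The algorithm's value.}
Let $h_Z(S)=f(S)+p|S\cap Z|$. This function is submodular, does not depend on $O$, and equals $h$ when $x\le1/n$. For fixed $Z$, apply Lemma~\ref{lem:hide} to the blocks of $Z$ with $L=T$. Except with probability $2/n$, the algorithm builds the same set, with the same value, on $h$ as on $h_Z$.

Next let $L=\lfloor(\tau-1/n)T\rfloor\ge2$. If $|S|\le L$ and $z\le1/n$, then $\bar y=y$, $\bar z=z$ and $z'=0$. Since $\theta(1-p)+p-cp=\theta$, in this range
\[
h_Z(S)=\theta|S|+cT\big(1-e^{-|S|/T}\big),
\]
which does not depend on $Z$. Apply Lemma~\ref{lem:hide} to the groups. Except with probability $2/n$, the gains shown in the first $L$ rounds on $h_Z$ are those of this symmetric function.

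Suppose that neither exception occurs, and put $s=(L-1)/T\in[\tau-2/n,\tau]$. The first $L-1$ items have total value $T(\theta s+c(1-e^{-s}))$. Every gain shown in round $L$ is at most $\theta+ce^{-s}$. By submodularity of $h_Z$, so is every later gain. The final value is thus at most
\[
T\big[\theta s+c(1-e^{-s})+(1-s)(\theta+ce^{-s})\big]=T(1-cse^{-s})\le T(\aBP W+2/n).
\]
The last step uses \eqref{eq:W} and the fact that $se^{-s}$ is $1$-Lipschitz on $[0,1]$. The exceptional events add at most $4GT/n$ in expectation. Hence the expected $(\aBP+\delta)$-regret is at least
\[
T\big[(\aBP+\delta)(W-2G/n)-\aBP W-6G/n\big]\ge T(\delta-10G/n)\ge\delta T/2 .
\]
This completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
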